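# Separating State Values Without Knowing the Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic dynamics can be read off a value function if the gap between the values of distinct states is large compared with the estimation error. The reward, however, must be chosen before the dynamics are known. We ask what gap one reward can guarantee over all deterministic environments with $n$ states. For every rational discount factor $\gamma\ge1/2$ the answer is $e^{-\Theta(n)}$, attained by an explicit arithmetic reward. A uniformly random reward guarantees only $1/n!$, up to a polynomial factor. Yet on each single environment it gives a gap of order at least $n^{-2}$, which no randomized design improves. Combining value functions helps slowly: at every discount factor, the number of tasks needed for an inverse-polynomial gap lies between $(\log n)^{1/10}$ and $O(\log n)$.

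## 1 Introduction

In a deterministic environment, $(Q(s,a)-r(s,a))/\gamma$ equals the value of the next state. Adamczyk (2025) used this identity to recover a model from a trained agent by looking up the state with that value. The lookup tolerates errors proportional to $\delta$ when the value function is *$\delta$-separable*, meaning that any two state values differ by more than $\delta$. That paper leaves open how to ensure separability. Letcher et al. (2026) proved that almost every reward gives some positive gap.

The size of the gap decides whether the method is usable, since values must be known to about $\log_2(1/\delta)$ bits. We find that it depends sharply on when the reward is chosen. For $n$ states, rewards in $[0,1]$ and a fixed rational $\gamma\ge1/2$, the guarantees are as follows.

| How the reward is chosen | Guaranteed gap |
|---|---|
| With knowledge of the dynamics | $\Theta(1/n)$ |
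| At random, independently of the dynamics | $\Theta(1/n^2)$ with constant probability |
| Optimally, once for all dynamics | $e^{-\Theta(n)}$ |
| Uniformly at random, once for all dynamics | $1/n!$, up to a polynomial factor |

### Motivation

Suppose we want a standard task whose solution reveals the dynamics of any environment it is run in. Such a task exists: there are finitely many deterministic dynamics, and each rules out only a null set of rewards. Our results show that every such task needs $\Omega(n)$ bits of accuracy in its values, although a successor state is described by $\log_2 n$ bits.

Adamczyk also suggests resolving ambiguous lookups with the value functions of several tasks. We show that no bounded number of tasks brings the worst-case accuracy down to $O(\log n)$ bits, while logarithmically many tasks do.

## 2 Background

### Reinforcement Learning

The state space is $\mathcal S=\{1,\dots,n\}$ with $n\ge5$, and $\mathcal A$ is any finite action set. The discount factor is $\gamma\in(0,1)$ and the horizon is $H=1/(1-\gamma)$. A task is a reward $r:\mathcal S\times\mathcal A\to[0,1]$, called a *state reward* if it does not depend on the action. Under dynamics $f:\mathcal S\times\mathcal A\to\mathcal S$, the optimal values satisfy

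$$Q^*(s,a)=r(s,a)+\gamma V^*(f(s,a)),\qquad V^*(s)=\max_aQ^*(s,a).$$

In asymptotic statements, $\gamma$ is fixed and $n\to\infty$.

### Preliminaries

**Assumption 1.** The dynamics are deterministic and unknown. The rewards and the discount factor are known.

**Definition 1 (Gap).** For tasks $\mathbf r=(r_1,\dots,r_k)$ with optimal values $V_1^*,\dots,V_k^*$ under $f$, put

$$\delta(\mathbf r,f)=\min_{s\ne x}\max_j|V_j^*(s)-V_j^*(x)|,\qquad \delta(\mathbf r)=\min_f\delta(\mathbf r,f),\qquad \Delta_{n,k}=\sup_{\mathbf r}\delta(\mathbf r).$$

We write $\Delta_n=\Delta_{n,1}$.

**Definition 2 (Accuracy).** Estimates of $Q_1^*,\dots,Q_k^*$ are *$\varepsilon$-accurate* if every entry has error at most $\varepsilon$.

The next lemma shows that the gap governs every method of recovering the dynamics. Part (a) is Theorem 2 of Adamczyk (2025), stated for $k$ tasks.

**Lemma 1.** *Fix $k$ tasks $\mathbf r$.*

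*(a) If $\varepsilon<\gamma\delta(\mathbf r)/(2+2\gamma)$, then $\varepsilon$-accurate estimates determine $f$.*

*(b) If $\varepsilon\ge\gamma\Delta_{n-1,k}/2$, then some estimates are $\varepsilon$-accurate for two different dynamics.*

## 3 Prior Work

The closest result is Theorem 2 of Letcher et al. (2026). For a fixed deterministic environment and policy, it shows that almost every reward separates the states. It also bounds the tolerable error in terms of the separation, which enters as a parameter. We determine how large that parameter can be made. Grimm et al. (2020) study models that values cannot distinguish. Richens et al. (2025) and Batra (2026) study what behavior reveals about dynamics.

Several of our tools are classical.

- Clearing denominators is the usual way to bound a nonzero value difference; see, for example, Zhong and Ye (2026). We must also make every difference nonzero, for which we use a Newton polygon argument of the kind applied to sparse polynomials by Lenstra (1999).
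- Our sign choices descend from greedy expansions (Rényi 1957) and vector balancing (Bárány and Grinberg 1981).
- The second moment argument follows the analysis of random number partitioning (Karmarkar et al. 1986).
- Theorem 3(a) is in the spirit of the isolation lemma (Mulmuley, Vazirani and Vazirani 1987) and the smoothed analysis of discounted games (Loff and Skomra 2024).
- Theorem 4(b) adapts the normalization of Tyler (1987) and Forster (2002), and the pairing argument of Szemerédi's cube lemma. Theorem 4(c) applies compressed sensing.

## 4 Results

When the dynamics are known, separation is easy.

**Proposition 1.** *For every $f$, some state reward has $\delta(r,f)\ge1/(2n-2)$. If $f$ is constant, every reward has $\delta(r,f)\le1/(n-1)$.*

We now remove this knowledge. All proofs are in the Appendix.

### Theory for a Single Reward

> **Theorem 1 (Best fixed reward).**
>
> (a) If $\gamma\ge1/2$, then $\Delta_n\le\gamma^{n/2-2}$.
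>
> (b) If $\gamma$ is algebraic, then $\Delta_n\ge e^{-Cn}$ for some $C=C(\gamma)$. For $\gamma=p/q$ rational, take a prime $\ell\nmid pq$ and $B=8Hq^n\ell^{4n}$. Then the state reward
> $$r(s)=\sum_{j=1}^4\Big(\frac{\ell^s}{B}\Big)^j$$
> satisfies $\delta(r)\ge1/(2q^nB^4)$.
>
> Hence $\Delta_n=e^{-\Theta(n)}$ for every algebraic $\gamma\ge1/2$.

As the dynamics vary, the differences $V^*(s)-V^*(x)$ range over roughly $n!$ linear functions of the reward. Counting therefore suggests a gap near $1/n!$. The reward in (b) does better because divisibility by $\ell$ rules out all ties at once. For a typical reward, the count is correct.

> **Theorem 2 (Typical fixed reward).** Let the state rewards $r(s)$ be independent and uniform on $[0,1]$. For every $\gamma\in(0,1)$, with probability tending to one,
> $$\frac{1}{n^4\,n!}\le\delta(r)\le\frac{n^3}{n!}.$$

The bad dynamics in Theorem 2 depend on the reward. If the dynamics are fixed first, the same random reward has optimal order.

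> **Theorem 3 (Randomized reward).** Let $t>0$.
>
> (a) For $r$ as in Theorem 2 and every $f$, we have $\Pr[\delta(r,f)\le t]\le2n^2t$. The same bound holds under stochastic dynamics.
>
> (b) For every distribution of rewards, some $f$ satisfies $\Pr[\delta(r,f)>t]\le2e^{-\gamma n^2t/150}$.

For $\gamma\ge1/2$, both bounds give the scale $n^{-2}$ with absolute constants. A longer horizon therefore does not improve this guarantee.

### Theory for Several Rewards

> **Theorem 4 (Number of tasks).** Let $\gamma\in(0,1)$ and let $n$ be sufficiently large.
>
> (a) If $2\le k<H$, then $\Delta_{n,k}\le e^{-cn}$ for some $c=c(\gamma)>0$.
>
> (b) There is $C=C(\gamma)$ such that, for all $1\le k\le(\log n)^{1/10}$,
> $$\Delta_{n,k}\le\exp\big(-n^{1/(Ck^7)}\big).$$
>
> (c) There is an absolute constant $C'$ such that $\Delta_{n,k}\ge1/(12H)$ whenever $k\ge C'H\log n$.

For algebraic $\gamma$, part (a) and Theorem 1(b) give $\Delta_{n,k}=e^{-\Theta(n)}$ whenever $2\le k<H$. The bound in (b) is smaller than every inverse power of $n$ throughout its range. Thus the least number of tasks giving an inverse-polynomial gap is $(\log n)^{\Theta(1)}$.

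Part (b) is the hardest. Pigeonholing gives two reward sequences with nearly equal discounted sums. But they may visit a common state and then separate, which a deterministic policy cannot do. We instead construct two disjoint paths, making many binary choices at different scales within each time step.

## 5 Numerical Example

Take $\gamma=0.99$ and $n=10^4$, and evaluate the bounds above. A reward designed for the true dynamics achieves a gap of $5\times10^{-5}$. A uniformly random reward achieves $10^{-10}$ with probability at least $0.98$. Every fixed reward has an environment in which the gap is below $10^{-21}$.

## 6 Discussion

When dynamics are to be recovered from one value function, the reward should be drawn at random, independently of the environment. Then $2\log_2n+O(1)$ bits of accuracy suffice with any fixed probability below one. A guarantee over all environments requires $\Theta(n)$ bits at rational $\gamma\ge1/2$. Our worst-case environments are unrestricted, and prior knowledge such as locality may exclude them.

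Three questions remain open.

1. For transcendental $\gamma\ge1/2$, we place $\log(1/\Delta_n)$ only between orders $n$ and $n\log n$. For $\gamma<1/2$, our lower bound on this quantity is a small power of $n$.
2. The exponents in Theorem 1 depend differently on $\gamma$. With the present constants, the arithmetic reward provably overtakes a typical one only at very large $n$.
3. The exponent $1/10$ in Theorem 4 is not optimized. We expect that order $H\log n$ tasks are necessary, but have not proved it.

## Appendix: Proofs

### Proofs of Lemma 1 and Proposition 1

*Lemma 1(a).* Regard values as vectors indexed by tasks, with the maximum norm. The vector $(\widehat Q(s,a)-\mathbf r(s,a))/\gamma$ is within $\varepsilon+\varepsilon/\gamma$ of $\widehat V(f(s,a))$. Its distance from the estimated value of any other state is at least $\delta(\mathbf r)-\varepsilon-\varepsilon/\gamma$, which is larger.

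*Lemma 1(b).* On the first $n-1$ states, choose dynamics under which two states $s\ne x$ have values within $\Delta_{n-1,k}$. Extend the dynamics by sending state $n$ either to $s$ or to $x$. The two sets of action values differ only at state $n$, by at most $\gamma\Delta_{n-1,k}$. Take their midpoint. ∎

*Proposition 1.* Put $v(s)=(s-1)/(2n-2)$ and $r(s)=\frac12+v(s)-\gamma\max_av(f(s,a))\in[0,1]$. Then $v+H/2$ solves the Bellman equation. If $f$ is constant, the values under any reward lie in an interval of length one. ∎

### Value Differences

Write $\bar r(s)=(\max_ar_j(s,a))_{j\le k}\in[0,1]^k$. Take distinct states $s_0,\dots,s_{m-1},x_0,\dots,x_{m-1},z$. Let every action send $s_t$ to $s_{t+1}$ and $x_t$ to $x_{t+1}$ for $t<m-1$, and send all other states to the sink $z$. Then

$$V^*(s_0)-V^*(x_0)=\sum_{t<m}\gamma^t\big(\bar r(s_t)-\bar r(x_t)\big).\tag{1}$$

We use (1) to construct small gaps. The next two lemmas serve to bound gaps from below.

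**Lemma 2.** *Let $P$ be a stochastic matrix, let $s\ne x$, and put $u=(I-\gamma P)^{-1}(\mathbf 1_s-\mathbf 1_x)$. Then $u(s)-u(x)\ge1$.*

*Proof.* Since $u\ne0$, we may swap $s$ and $x$ if necessary so that $M=\max u>0$. The equation $u=\mathbf 1_s-\mathbf 1_x+\gamma Pu$ gives $u(y)\le\gamma M$ for $y\ne s$. Hence $u(s)=M$, while $u(x)\le\gamma M-1$. ∎

For a map $g:\mathcal S\to\mathcal S$, let $\mu_s=\sum_{t\ge0}\gamma^t\mathbf 1_{g^t(s)}$. Let $\mathcal C$ be the set of vectors $\mu_s-\mu_x$, over all $g$ and all $s\ne x$. A deterministic optimal policy induces such a map, and every map arises in this way. So for a state reward,

$$\delta(r)=\min_{c\in\mathcal C}|c\cdot r|.\tag{2}$$

**Lemma 3.** *We have $|\mathcal C|\le9(n+1)^3n!$. Each $c=\mu_s-\mu_x\in\mathcal C$ has the following properties.*

*(i) Its entries sum to zero, $\|c\|_1\le2H$, and $c(s)-c(x)\ge1$.*

*(ii) Its support splits into at most four lists of states, along each of which $c$ is a geometric progression with ratio $\gamma$.*

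*(iii) If $\gamma=p/q$ with $q$ a positive integer and $p$ real, there is $D\in(0,q^n]$ such that each entry of $Dc$ is a sum of at most four monomials $\pm p^iq^j$ with $i+j\le n$.*

*Proof.* Part (i) follows from $\|\mu_s\|_1=H$ and Lemma 2.

The orbit of $s$ consists of a tail of length $a\ge0$ followed by a cycle of length $L$. At the state first visited at time $t$, the entry of $\mu_s$ is $\gamma^t$ on the tail and $\gamma^t/(1-\gamma^L)$ on the cycle. There are three cases.

1. The orbits of $s$ and $x$ are disjoint. Use the two tails and the two cycles.
2. The tails meet. Use their two parts before the meeting point, the shared tail, and the cycle.
3. The tails are disjoint but reach the same cycle. Use the two tails and the at most two arcs that start at the entry points.

On each list, both $\mu_s$ and $\mu_x$ are geometric with ratio $\gamma$ or zero. This proves (ii). The vector $c$ is determined by the case, the concatenation of the lists, and three cut points. There are at most $e\,n!$ sequences of distinct states, which gives the count.

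For (iii), multiply $\mu_s$ by $D_s=q^a(q^L-p^L)$. Its entries become $p^tq^{a-t}(q^L-p^L)$ on the tail and $p^tq^{a+L-t}$ on the cycle. Take $D=D_sD_x$ in case 1. Otherwise take $D=q^{\max(a,a')}(q^L-p^L)$, where $a'$ is the tail length of $x$. ∎

### Proof of Theorem 1

**(a)** Form $m=\lfloor(n-1)/2\rfloor$ disjoint pairs of states. Order them by their absolute differences in $\bar r$, so that $d_0\le\dots\le d_{m-1}\le1$. Set $y_0=d_0$ and $y_t=y_{t-1}/\gamma\pm d_t$, with the sign opposite to that of $y_{t-1}$.

If $|y_{t-1}|\le d_{t-1}$, then $|y_{t-1}|/\gamma\le2d_t$, so $|y_t|\le d_t$. Orient the pairs according to these signs. Then (1) equals $\gamma^{m-1}y_{m-1}$, whose size is at most $\gamma^{n/2-2}$.

**(b)** First let $\gamma=p/q$ be rational. Fix $c\in\mathcal C$ and put

$$S_j=\sum_sc(s)\,\ell^{js},\qquad j=1,2,3,4.$$

We claim that some $S_j$ is nonzero. Since $\gamma$ is an $\ell$-adic unit, the entries of $c$ on the $i$th list of Lemma 3(ii) share one $\ell$-adic valuation $\nu_i$. Let $s_i$ be the smallest state on that list. Among the terms of $S_j$ from this list, the one at $s_i$ has strictly the least valuation, namely $\nu_i+js_i$.

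These are at most four affine functions of $j$ with distinct slopes, so their minimum has at most three breakpoints. For some $j\in\{1,2,3,4\}$, exactly one term of $S_j$ therefore has least valuation. Thus $S_j\ne0$.

By Lemma 3(iii), a nonzero $S_j$ has $|S_j|\ge q^{-n}$. By Lemma 3(i), every $|S_j|$ is at most $2H\ell^{4n}=B/(4q^n)$. The stated reward lies in $[0,1]$ and satisfies $c\cdot r=\sum_jB^{-j}S_j$. If $j$ is the first index with $S_j\ne0$, then

$$|c\cdot r|\ge\frac{B^{-j}}{q^n}-\frac{B}{4q^n}\cdot2B^{-j-1}\ge\frac1{2q^nB^4}.$$

Now apply (2).

For algebraic $\gamma$, write $\gamma=p/q$ with $p$ an algebraic integer and $q$ a positive integer. Choose a prime $\ell$ dividing neither $q$ nor the norm of $p$. Using a valuation of $\mathbb Q(\gamma)$ above $\ell$, the same argument shows that some $S_j$ is nonzero.

By Lemma 3(iii), each $DS_j$ is an algebraic integer whose conjugates have size $e^{O(n)}$. If it is nonzero, its norm has absolute value at least one. Hence $|S_j|\ge K^{-n}$ for some $K=K(\gamma)\ge1$. Repeat the construction with $B=8HK^n\ell^{4n}$. ∎

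### Proof of Theorem 2

*Lower bound.* Each $c\in\mathcal C$ has an entry of size at least $1/2$, so $\Pr[|c\cdot r|\le t]\le4t$. Take $t=1/(n^4n!)$ and sum over $\mathcal C$ using Lemma 3. The total is $O(1/n)$.

*Upper bound.* Let $m=\lfloor(n-1)/2\rfloor$ and $\varepsilon=n/(2m)!\le n^3/n!$. Define $a_{2t+1}=\gamma^t$ and $a_{2t+2}=-\gamma^t$ for $t\ge0$. For a permutation $\pi$ of $\{1,\dots,2m\}$, let $E_\pi$ be the event

$$\Big|\sum_{i\le2m}a_i\,r(\pi(i))\Big|\le\varepsilon.$$

By (1), it suffices to show that some $E_\pi$ occurs with probability tending to one.

Extend $r$ to an infinite independent sequence. Put $W=\sum_{i\ge2}a_ir(i)$ and $\kappa=\Pr[-1\le W\le0]$. The variable $W$ has density at most one. Also $\kappa>0$, because $|W+r(2)|\le1/2$ with positive probability. Conditioning on all rewards except $r(1)$ gives $\Pr[E_{\rm id}]\ge(2\kappa-o(1))\varepsilon$. By the second moment inequality and symmetry, it remains to prove

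$$\frac1{(2m)!}\sum_\pi\Pr[E_{\rm id}\cap E_\pi]\le(4\kappa^2+o(1))\varepsilon^2.\tag{3}$$

Let $b$ be the coefficient vector of $\pi$, so $b_{\pi(i)}=a_i$. Conditionally on all rewards except $r(1)$ and $r(i)$, the probability of $E_{\rm id}\cap E_\pi$ is at most

$$4\varepsilon^2/|b_i-b_1a_i|,\tag{4}$$

since the denominator is the absolute determinant of the two linear forms in these variables.

Put $T=\lfloor n^{1/4}\rfloor$. Call $\pi$ *ordinary* if $\pi(1),\dots,\pi(2T)$ all exceed $2T$. For ordinary $\pi$, take $i=\pi(1)$ in (4). The denominator is then at least $1-\gamma^{2T}$. Moreover, $E_{\rm id}\cap E_\pi$ forces both

$$\sum_{h=2}^{2T}a_hr(h)\qquad\text{and}\qquad\sum_{h=2}^{2T}a_hr(\pi(h))$$

to lie within $\varepsilon+H\gamma^T$ of $[-1,0]$. These two conditions are independent and involve neither $r(1)$ nor $r(\pi(1))$. Each has probability $\kappa+o(1)$. So ordinary permutations contribute at most $(4\kappa^2+o(1))\varepsilon^2$ to (3).

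For any other $\pi$, let $j\le m$ be the largest integer such that $b$ agrees with $a$ or with $-a$ on the first $2j$ coordinates. If $j<m$, then $\|b\pm a\|_\infty\ge\gamma^j/H$ for both signs. Let $d=\|b-b_1a\|_\infty$. Since $1=\|b\|_\infty\le|b_1|+d$, one sign gives $\|b\pm a\|_\infty\le2d$. Hence (4) yields

$$\Pr[E_{\rm id}\cap E_\pi]\le8H\gamma^{-j}\varepsilon^2.$$

We sum over the three ranges of $j$.

- The non-ordinary permutations with $j=0$ form a fraction $O(T^2/n)$ of all permutations. They contribute $o(\varepsilon^2)$.
- For $1\le j<m$, the fraction is at most $2(2m-2j)!/(2m)!\le2(e/(2m))^{2j}$. These contribute $O(\varepsilon^2/m^2)$ in total.
- The two permutations with $j=m$ contribute at most $4\varepsilon/(2m)!=4\varepsilon^2/n$.

This proves (3). ∎

### Proof of Theorem 3

**(a)** Fix $s\ne x$, and vary the reward along a line $r+\lambda(\mathbf 1_s-\mathbf 1_x)$. The line is covered by finitely many intervals, on each of which one deterministic policy is optimal. By Lemma 2, the continuous function $V^*(s)-V^*(x)$ has slope at least one on each interval. So it lies in $[-t,t]$ for a set of $\lambda$ of length at most $2t$.

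Integrating over $r(s)+r(x)\in[0,2]$ and the other rewards gives probability at most $4t$. Sum over the $\binom n2$ pairs. This argument allows stochastic transitions.

**(b)** By averaging, it suffices to give one distribution of dynamics under which the bound holds for every fixed reward.

Let $m=\lfloor(n-1)/2\rfloor\ge n/3$. Choose a sink $z$, $m$ middle states and $m$ source states. Under every action, source $s$ moves to a middle state $y_s$, drawn independently and uniformly. All other states move to $z$. Up to a common constant, source $s$ has value $\bar r(s)+\gamma\bar r(y_s)\in[0,2]$.

If two middle states have $\bar r$ within $t$, the gap is at most $t$. Otherwise $t<1$, and we cover $[0,2]$ by $N\le3/(\gamma t)$ disjoint bins of length $\gamma t$. The $m$ possible values of a source then lie in different bins.

Let $d_b\le m$ be the number of sources that can land in bin $b$, so $\sum_bd_b=m^2$. Bin $b$ receives exactly two sources with probability at least $\binom{d_b}2/(em^2)$.

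For independently thrown balls, not necessarily identically distributed, the bin loads $X_b$ satisfy $\Pr[\text{all }X_b\le1]\le\prod_b\Pr[X_b\le1]$ (Dubhashi and Ranjan 1998). With Cauchy–Schwarz, this gives

$$\Pr[\delta(r,f)>t]\le\exp\Big(-\frac{\sum_bd_b^2-m^2}{2em^2}\Big)\le\exp\Big(-\frac{m^2/N-1}{2e}\Big)\le2e^{-\gamma n^2t/150}.\qquad∎$$

### Proof of Theorem 4(a)

Since $k<H$, the number $\lambda=(k-1)/(\gamma k)$ is less than one. Put $\eta=1-\lambda$ and $M=(1+2/\eta)^k$. For a finite family $E$ of vectors in $\mathbb R^k$, let $K(E)=\operatorname{conv}(\pm E)$.

Every nonempty $E$ has a nonempty subfamily $F$ with $|F|\le M$ and $\lambda K(E)\subseteq K(F)$. To see this, take a maximal $\eta$-separated subfamily in the norm on $\operatorname{span}E$ whose unit ball is $K(E)$. Comparing volumes bounds its size. Maximality gives $K(E)\subseteq K(F)+\eta K(E)$, and comparing support functions gives the inclusion.

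Form $N=\lfloor(n-1)/2\rfloor$ disjoint pairs of states, and consider their differences in $\bar r$. Let $m=\lfloor N/M\rfloor$. Repeatedly extract a subfamily as above from the remaining differences, calling the results $F_{m-1},\dots,F_0$ in that order. Then $\lambda K(F_t)\subseteq K(F_{t+1})$.

Start with any $y_0\in F_0$. Suppose $y_t\in(k-1)K(F_t)$, so that $y_t/\gamma\in kK(F_{t+1})$. A representation of least $\ell_1$ norm can be chosen with at most $k$ nonzero coefficients. Hence

$$y_t/\gamma=\sum_{i=1}^k\alpha_id_i,\qquad d_i\in\pm F_{t+1},\quad\alpha_1\ge\dots\ge\alpha_k\ge0,\quad\sum_i\alpha_i\le k.$$

Put $y_{t+1}=y_t/\gamma-d_1$. If $\alpha_1\ge1$, its coefficients have absolute sum at most $k-1$. Otherwise that sum is at most $1+(k-2)\alpha_1\le k-1$. Thus $y_{t+1}\in(k-1)K(F_{t+1})$.

This selects one oriented pair from each $F_t$. For these pairs, (1) equals $\gamma^{m-1}y_{m-1}$. Therefore $\Delta_{n,k}\le(k-1)\gamma^{m-1}$. ∎

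### Proof of Theorem 4(b)

We construct two paths for which (1) is very small. Step 1 finds many binary trees of states with nearly the same shape. Step 2 chooses a norm in which such trees branch in all directions that matter. Step 3 assigns a tree to each time step. Step 4 descends the trees together, correcting the error from coarse scales to fine ones.

Here $|\cdot|$ is the Euclidean norm, $C$ denotes constants depending only on $\gamma$, and $n$ is large. Put

$$R=2H+\frac{k+1}\gamma,\quad J=C_1k^7,\quad\eta=\frac1{4k^2J},\quad\Lambda=n^{1/(4J)},\quad\tau=e^{-4\Lambda}.$$

Choose the integer $C_1=C_1(\gamma)$ so that, for all $k\ge1$,

$$2kR\le\gamma J,\qquad 2ek^2(k^4J^2+1)\,e^{-J/(8k^6)}\le1.\tag{5}$$

Let $U$ be the least integer with $\gamma^U\le e^{-2\Lambda}$. Let $m$ be the least integer with $\gamma^m\sqrt k\,e^{3\Lambda}\le\gamma^U$.

Since $k\le(\log n)^{1/10}$, we have $(\log\Lambda)/k^2\to\infty$ uniformly in $k$. Also $m\le C\Lambda$ and $m2^J\le\sqrt n/2$.

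We will show that the gap is at most $e^{-\Lambda}$. We may assume $|\bar r(s)-\bar r(x)|\ge e^{-\Lambda}$ for all $s\ne x$, since otherwise constant dynamics suffice. Reserve one state as the sink.

Let $\mathcal K$ be the compact convex set of symmetric $k\times k$ matrices $\Sigma\succeq\tau I$ with trace one. For $\Sigma\in\mathcal K$, put $\|v\|=(v^\top\Sigma^{-1}v)^{1/2}$. Then $|v|\le\|v\|\le e^{2\Lambda}|v|$.

**Step 1: Trees with a common shape.** A *tree* is an ordered complete binary tree whose leaves are distinct states. The *center* of a node is the mean of $\bar r$ over its leaves. The *split* of an internal node is the center of its first child minus the center of its second.

A *bundle* consists of $m2^J$ leaf-disjoint trees of height $J$, together with vectors $v_1,\dots,v_J$ from the finite set of all possible nonzero splits. It is *good for $\Sigma$* if:

- $\|v_j\|<\gamma\|v_{j+1}\|$ for $j<J$;
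- every split $w$ at height $j$ in its trees has $\|w-v_j\|<\eta\|v_j\|$.

We claim that every $\Sigma\in\mathcal K$ has a good bundle. Start with the $n-1$ available states as trees of height zero. In round $j$, repeatedly join the two remaining trees whose centers are closest.

The new splits have norms in $[e^{-\Lambda},\sqrt k\,e^{2\Lambda}]$. For $j>1$, the lower bound follows from the thinning in the previous round, described below. Dividing this shell into dyadic shells, we cover it by $C\Lambda(C/\eta)^k$ sets, on each of which $\|w-w'\|<\eta\|w'\|$ for all $w,w'$. Keep the trees whose new splits lie in the most popular set, and let $v_j$ be one of those splits.

Consider two kept trees with splits $w,w'$ and first-child centers $a,a'$, where $w$ was formed first. The joining rule gives $\|a-a'\|\ge\|w\|$. Their centers are therefore at distance at least

$$\|w\|-\tfrac12\|w-w'\|\ge\tfrac12\|v_j\|.$$

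By comparing volumes, we can keep a fraction at least $(1+4/\gamma)^{-k}$ of these trees with centers more than $\|v_j\|/\gamma$ apart. This thinning ensures $\|v_j\|<\gamma\|v_{j+1}\|$.

Each round reduces the number of trees by a factor at most $\Lambda e^{Ck^2}\le\Lambda^2$. After $J$ rounds, at least $(n-1)/\sqrt n\ge m2^J$ trees remain. This proves the claim.

**Step 2: Choice of norm.** Being good is an open condition on $\Sigma$, and there are finitely many bundles. So there is a continuous partition of unity $(\omega_T)$ on $\mathcal K$ such that $\omega_T(\Sigma)>0$ only if bundle $T$ is good for $\Sigma$. Write $\hat v=v/\|v\|$ and define

$$A(\Sigma)=\sum_T\omega_T(\Sigma)\,\frac1J\sum_{j=1}^J\hat v_{T,j}\hat v_{T,j}^\top.$$

The continuous map $\Sigma\mapsto(1-k\tau)A/\operatorname{tr}A+\tau I$ sends $\mathcal K$ to itself. By Brouwer's theorem it has a fixed point $\Sigma=\theta A+\tau I$, which we use from now on. Since $\operatorname{tr}(\Sigma^{-1}A)=1$, we have $\theta\le k$. Hence

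$$\Sigma\preceq kA+\tau I,\qquad\operatorname{tr}A\ge1/(2k).\tag{6}$$

Apply Carathéodory's theorem in the hyperplane of symmetric matrices $X$ with $\operatorname{tr}(\Sigma^{-1}X)=1$. It expresses $A$ using at most $k^2$ good bundles. Index these by $i$, with weights $\omega_i$ and vectors $v_{ij}$.

Put $\sigma=\min_i\|v_{i1}\|$. By (6), some $|\hat v_{ij}|^2$ is at least $1/(2k)$. Since $|v_{ij}|\le\sqrt k$, we get $\sigma\le\sqrt2\,k$. We may also require $\|v_1\|>e^{-\Lambda}$ in the definition of a good bundle. This condition is open, and Step 1 satisfies it unless two reward vectors are exactly $e^{-\Lambda}$ apart, in which case constant dynamics suffice. Thus

$$e^{-\Lambda}\le\sigma\le\sqrt2\,k.$$

**Step 3: Assignment to time steps.** Give each time $t\in\{0,\dots,m-1\}$ a bundle $i(t)$, independently with probabilities $\omega_i$. Call $(t,j)$ *active* if $\gamma^t\|v_{i(t)j}\|\le\sigma$. Its *stage* is the integer $u\ge0$ such that

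$$\gamma^{u+1}\sigma<\gamma^t\|v_{i(t)j}\|\le\gamma^u\sigma.\tag{7}$$

For a fixed $t$, greater heights have strictly earlier stages.

Fix $u<U$. For each bundle $i$ and height $j$, exactly one integer $t$ puts $\gamma^t\|v_{ij}\|$ in the interval (7). The definitions of $\sigma$ and $m$ give $0\le t<m$. Therefore the matrix

$$M_u=\sum_{(t,j)\text{ in stage }u}\hat v_{i(t)j}\hat v_{i(t)j}^\top$$

has mean $JA$. It is a sum of at most $k^2J$ independent terms, one for each relevant time.

In coordinates orthonormal for $\|\cdot\|$, these terms have entries in $[-1,1]$. By Hoeffding's inequality, the probability that some entry of $M_u-JA$ exceeds $J/(2k^2)$ in absolute value is at most $2k^2e^{-J/(8k^6)}$.

Each time is relevant to at most $k^2J$ stages. So each of these bad events shares variables with at most $k^4J^2$ others. The Lovász local lemma says that events of probability at most $p$, each sharing variables with at most $d$ others, can all be avoided if $ep(d+1)\le1$. By (5), it applies. Fix an assignment avoiding every bad event.

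For all $u<U$ we now have $M_u\succeq JA-\frac J{2k}\Sigma$. With (6), this gives

$$\Sigma\preceq\frac{2k}JM_u+2\tau I.$$

If $\varphi^\top\Sigma\varphi=1$, then $|\varphi\cdot\hat v|\le1$ and $\sqrt\tau|\varphi|\le1$. It follows that

$$1\le\frac{2k}J\sum_{\text{stage }u}|\varphi\cdot\hat v_{i(t)j}|+2\sqrt\tau\,|\varphi|.$$

Let $Z_u$ be the sum of the segments $[-\hat v_{i(t)j},\hat v_{i(t)j}]$ over stage $u$. The last inequality compares support functions, and shows that

$$\{y:\|y\|\le1\}\subseteq\frac{2k}JZ_u+\{b:|b|\le2\sqrt\tau\}.\tag{8}$$

The active heights at time $t$ form an initial segment $1,\dots,h_t$. If $h_t\ge1$, give time $t$ a subtree of height $h_t$ from bundle $i(t)$. If $h_t=0$, let $s_t,x_t$ be two sibling leaves from a bundle attaining $\sigma$, and call them a *fixed pair*. The fixed pairs contribute a vector of norm at most $2H\sigma$ to (1).

Each time uses at most $2^J$ states, and each bundle has $m2^J$ disjoint trees. So all these choices can be made disjoint.

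**Step 4: Choice of signs.** At a time with $h_t\ge1$, signs $\xi_{t,h_t},\dots,\xi_{t,1}$ select distinct leaves $s_t,x_t$ as follows. The top sign decides which child of the root contains $s_t$, and the other child contains $x_t$. At each lower height, the sign $+1$ moves $s_t$ to its first child and $x_t$ to its second. The sign $-1$ does the opposite.

Track the difference between the two current centers. It changes by $\pm w$ at the root, and by $\pm(w+w')/2$ at each lower height, where $w,w'$ are the relevant splits. Thus the term of (1) at time $t$ is a sum of one increment per active height. The increment at $(t,j)$ is within $\eta\gamma^t\|v_{i(t)j}\|$ of $\xi_{t,j}\gamma^tv_{i(t)j}$. It depends only on $\xi_{t,j}$ and on signs from earlier stages.

We choose the signs stage by stage. Before stage $u$, we maintain that the fixed pairs and the earlier increments sum to $y_u+b_u$, where

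$$\|y_u\|\le R\gamma^u\sigma,\qquad|b_u|\le2R\sigma\sqrt\tau\sum_{u'<u}\gamma^{u'}.$$

This holds for $u=0$ with $b_0=0$. For $u<U$, use (8) and (5) to write

$$y_u=z+b,\qquad z\in\gamma^{u+1}\sigma Z_u,\quad|b|\le2R\gamma^u\sigma\sqrt\tau.$$

By (7), we have $-z=\sum\alpha_{t,j}\gamma^tv_{i(t)j}$, summed over stage $u$, with all $|\alpha_{t,j}|\le1$. Choose a vertex of the polytope of such coefficient vectors. At most $k$ of its coordinates differ from $\pm1$. Round each coordinate to a nearest sign $\xi_{t,j}$.

Let $b_{u+1}=b_u+b$, and let $y_{u+1}$ be $z$ plus the increments of stage $u$. The rounding errors and the errors in the splits give

$$\|y_{u+1}\|\le(k+k^2J\eta)\gamma^u\sigma\le R\gamma^{u+1}\sigma,$$

as required.

After stage $U-1$, choose the remaining signs arbitrarily. Their increments have total norm at most $2k^2JH\gamma^U\sigma$. The Euclidean length of (1) is therefore at most

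$$\sigma\big[(R+2k^2JH)\gamma^U+2RH\sqrt\tau\big]\le Ck^{10}e^{-2\Lambda}\le e^{-\Lambda}.\qquad∎$$

### Proof of Theorem 4(c)

We use the restricted isometry theorem (Foucart and Rauhut 2013, Theorem 9.2). It gives an absolute constant $C_0$ such that, for $1\le b\le n$ and $k\ge C_0b\log(en/b)$, some $\Phi\in\{\pm1\}^{k\times n}$ satisfies

$$\tfrac12\|v\|_2\le k^{-1/2}\|\Phi v\|_2\le\tfrac32\|v\|_2$$

for every $v$ with at most $b$ nonzero entries. Take $b=\min(n,\lceil512H\rceil)$.

A geometric progression with ratio $\gamma$ has $\ell_1$ norm at most $\sqrt{2H}$ times its $\ell_2$ norm. By Lemma 3, each $c\in\mathcal C$ therefore satisfies $\|c\|_1\le\sqrt{8H}\,\|c\|_2$ and $\|c\|_2\ge1/\sqrt2$.

Split $c$ into blocks of $b$ entries in order of decreasing size. The $\ell_2$ norms of the blocks after the first sum to at most $\|c\|_1/\sqrt b\le\|c\|_2/8$ if $b<n$, and to zero if $b=n$. Hence

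$$\|\Phi c\|_\infty\ge k^{-1/2}\|\Phi c\|_2\ge\Big(\frac12\cdot\frac78-\frac32\cdot\frac18\Big)\|c\|_2\ge\frac1{4\sqrt2}.$$

Fix an action $a_0$ and define

$$r_j(s,a_0)=\gamma+(1-\gamma)\frac{1+\Phi_{js}}2,\qquad r_j(s,a)=0\quad(a\ne a_0).$$

Always playing $a_0$ earns at least $\gamma H$, while any other first action earns at most $\gamma H$. So this policy is optimal in every task and under all dynamics. The vector of value differences between two states is then $\Phi c/(2H)$ for some $c\in\mathcal C$, because the entries of $c$ sum to zero. Its maximum norm is at least $1/(8\sqrt2\,H)>1/(12H)$. ∎
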